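# Minimax Regret and Round Complexity of Self-Correction over a Pool of Experts

Claude

*Autonomous unpublished manuscript*

## Abstract

Huang et al. showed that a Transformer with verifier feedback can run a bandit algorithm over $K$ experts, so that its last response inherits the simple regret of that algorithm. We determine how far this guarantee can be improved when mean rewards are affine in known $d$-dimensional expert profiles. With $T\le\sqrt K$ verifier calls and $\ell=\min\{d,\log K\}$, the minimax regret is
$$\Theta\big(T^{-2/(d-1)}\min\{1,d\ell/T\}\big),$$
with absolute constants. This is the regret of best-of-$n$ multiplied by the *square* of the regret of expert selection. We also prove a tight hierarchy in the number of feedback rounds. For large pools in high dimension, regret $\Delta$ with a fixed number $B\ge2$ of rounds costs $\Theta(d\ell/\Delta^{1+1/(2^{B-1}-1)})$ calls, and $\Theta(\log\log(1/\Delta))$ rounds are necessary and sufficient for the optimal cost $\Theta(d\ell/\Delta)$. The lower bounds hold for models of any size that know every expert and may submit any response.

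## 1 Introduction

A language model can spend test-time compute in parallel, as in best-of-$n$ sampling, or sequentially, as in self-correction [2]. Huang et al. [1] analyze both. For repeated sampling, they show that resolving a gap $\Delta$ takes $\Theta(1/\Delta^2)$ samples by voting and $\Theta(1/\Delta)$ by best-of-$n$. For self-correction, they combine $K$ experts and a bandit controller into one Transformer. Its $T$-th response is within $\lambda+\mathrm{reg}(T)$ of the optimal reward in expectation, where $\lambda$ is the suboptimality of the best expert and $\mathrm{reg}(T)$ is the controller's simple regret [1, Theorem 4.7]. They point out that structure in the pool can make $T\ll K$ attempts sufficient [1, Remark 4.8].

This leaves two questions.

1. Simple regret under noisy rewards typically decays as $T^{-1/2}$. The self-correction guarantee therefore scales as $1/\Delta^2$, like voting, even though it uses a verifier.

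   > *What is the smallest term that can replace $\mathrm{reg}(T)$?*

2. Best-of-$n$ consults the verifier in one round, while self-correction consults it in $T$ rounds.

   > *How much is each round of feedback worth?*

**Our Contributions.** We answer both questions for linearly structured pools. From here on, $\Delta$ denotes a gap in reward. The first result gives the exact rate.

**Proposition 1.1** (Informal statement of Theorems 3.1 and 3.2). *Best-of-$n$ has minimax regret $\kappa=T^{-2/(d-1)}$. Strategies that end by sampling from a selected expert, including that of [1], have minimax regret $\sqrt\eta$, where $\eta=\min\{1,d\ell/T\}$. Unrestricted self-correction has minimax regret $\kappa\eta$.*

*Proof Sketch.* A strategy that keeps its best response has succeeded once it sees a reward above the best expert's mean. Until then, an expert with gap $\Delta$ behaves as if its reward had variance $O(\Delta)$. Halving the gap thus costs $O(d\ell/\Delta)$ calls, which gives $\eta$. A final best-of-$n$ step among the surviving experts gains the factor $\kappa$.

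For the lower bound, ordinary experts earn $1/2$, apart from failures of probability $O(\eta)$, and a few hidden experts earn slightly more. Only the failure rates help to locate them. We show that each call reveals $O(\eta/d)$ nats, while $\Omega(\ell)$ nats are needed. ∎

The second result shows that the faster rate requires repeated feedback.

**Proposition 1.2** (Informal statement of Theorem 4.1). *For large pools in high dimension, the minimax regret with $B$ rounds is $\eta^{1-2^{1-B}}$.*

| Rounds | 2 | 3 | 4 | $\Theta(\log\log\frac1\Delta)$ or more |
|---|---|---|---|---|
| Calls for regret $\Delta$ | $d\ell/\Delta^{2}$ | $d\ell/\Delta^{4/3}$ | $d\ell/\Delta^{8/7}$ | $d\ell/\Delta$ |

*Proof Sketch.* One round reduces a gap $\gamma$ to about $\sqrt{\gamma\eta}$. For the converse, we add together $B$ independent hard instances at these successive scales. Until one scale has been solved, the failures it causes mask the next. ∎

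## 2 Preliminaries

**Expert pools.** Fix a user query and a finite set $\mathcal U$ of responses.

**Definition 2.1** (Linear Pool). A pool consists of distributions $f_1,\dots,f_K$ on $\mathcal U$ and profiles $x_1,\dots,x_K\in\mathbb R^d$. A reward function $r:\mathcal U\to[0,1]$ is *admissible* if $\mu(a)=\mathbb E_{u\sim f_a}r(u)$ is an affine function of $x_a$.

This is the kind of low-rank assumption used in matrix-factorization routers [4]. It constrains only the means.

Write $\mu^*=\max_a\mu(a)$. The *regret* of a returned response $\hat u$ is $\mu^*-\mathbb E\,r(\hat u)$. With $\lambda=\max_ur(u)-\mu^*$, the quantity bounded in [1, Theorem 4.7] is $\lambda$ plus this regret.

**Test-time strategies.** A strategy knows the pool but not $r$. It submits at most $T$ arbitrary responses to the verifier, observes their rewards, and returns one of them. We consider three classes.

1. *$B$-round self-correction* submits responses in $B$ batches. The size and content of each batch may depend on the rewards of earlier batches.
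2. *Best-of-$n$* is the case $B=1$, with a free choice of candidates.
3. *Expert selection* submits $T-1$ responses adaptively, chooses an expert, and returns a fresh sample from it.

Let $R_B$ and $R_{\rm sel}$ denote the values of
$$\sup_{\text{pool}}\ \inf_{\text{strategy}}\ \sup_{\text{admissible }r}\ \big(\mu^*-\mathbb E\,r(\hat u)\big)$$
for the first and third classes, over pools with at most $K$ experts. Write $R_\infty$ when the number of rounds is unrestricted.

The construction of [1] is an expert-selection strategy. Any Transformer run in their protocol, with weights that do not depend on $r$, is subject to the lower bound on $R_\infty$. If $T\ge K$, sampling every expert once gives regret at most zero, so the regime of interest is $T\ll K$.

**Notation.** Logarithms are natural. The letter $C$ and the symbols $O$ and $\asymp$ involve only absolute constants, and $C$ may change from line to line. Throughout,
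$$\ell=\min\{d,\log K\},\qquad \eta=\min\{1,d\ell/T\},\qquad \kappa=T^{-2/(d-1)}.$$

## 3 Separation between Expert Selection and Self-Correction

In this section $d\ge2$, $K\ge T^2$, and $T$ exceeds an absolute constant.

**Theorem 3.1** (Minimax Regret of Self-Correction). *We have $R_\infty\asymp\kappa\eta$. The upper bound is attained in $O(\log\log(4/\eta))$ rounds.*

**Theorem 3.2** (Best-of-$n$ and Expert Selection). *We have $R_1\asymp\kappa$ and $R_{\rm sel}\asymp\sqrt\eta$. Consequently,*
$$R_\infty\asymp R_1\cdot R_{\rm sel}^2 .$$

When $T\le e^d$ we have $\kappa\asymp1$. Best-of-$n$ then has constant regret, and self-correction squares the regret of the best possible controller in [1]. For fixed $d$, self-correction has regret of order $T^{-(d+1)/(d-1)}$. In the plane, the rates of expert selection, best-of-$n$ and self-correction are $T^{-1/2}$, $T^{-2}$ and $T^{-3}$.

The following algorithm attains the upper bound of Theorem 3.1.

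> **Algorithm 1: Elimination with recall**
>
> *Parameters:* gaps $1=\Delta_0\ge\dots\ge\Delta_J>0$, numbers $s_j\ge0$, and integers $m_j\ge1$. Start with the set $A_0$ of all experts.
>
> 1. For $j=0,\dots,J-1$:
>    - Set $n_j=\lceil512(d+1)(3\ell+s_j)\Delta_j/\Delta_{j+1}^2\rceil$. Take experts $a_1,\dots,a_{n_j}\in A_j$ and weights $w_t(\cdot)$ from Claim A.4.
>    - Submit one sample from each $a_t$, observe its reward $r_t$, and set $\hat\mu(a)=\sum_tw_t(a)r_t$.
>    - Set $A_{j+1}=\{a\in A_j:\hat\mu(a)\ge\max_{A_j}\hat\mu-\Delta_{j+1}/2\}$.
> 2. For each $j\le J$, take a shortlist $W_j\subseteq A_j$ of size at most $m_j$ from Claim A.6. In one round, submit a sample from every shortlisted expert.
> 3. Return the response with the highest reward over all rounds.

The shortlists from early phases guard against a wrong elimination. They avoid the extra logarithm that a uniform confidence level would introduce.

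**Remark 3.3.** Algorithm 1 chooses experts from past actions and rewards, as the controller in [1] does. The only change to the protocol is that the best response is kept.

**Remark 3.4.** Definition 4.6 of [1] gives the controller exact mean rewards, whereas their protocol supplies the reward of one sampled response. The difference matters. With exact means, $d+1$ calls determine $\mu$, so the simple regret is zero for $T\ge d+2$. Yet for large $d$ and $K\ge e^d$, Theorem 3.1 gives constant regret at $T=d^2$. Hence no construction that is independent of $r$ can in general turn exact-mean regret into response regret. We read $\mathrm{reg}(T)$ as regret under sampled rewards.

## 4 Self-Correction with Few Rounds

We now limit the number of times that a strategy may wait for the verifier.

**Theorem 4.1** (Round Hierarchy). *There is an absolute constant $C$ such that, whenever $B\ge1$ and $e^{CB}\le T\le\min\{e^d,K^{1/(2B)}\}$,*
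$$e^{-CB}\,\eta^{1-2^{1-B}}\ \le\ R_B\ \le\ CB\,\eta^{1-2^{1-B}}.$$

In this range, fully sequential expert selection is only as good as two rounds of self-correction. Every further round strictly improves the exponent.

**Remark 4.2.** Suppose that $T\le e^d$, $K\ge T^{\log T}$ and $\eta\to0$. The theorem then applies to every $B\le\log_2\log(1/\eta)$. If such a $B$ satisfies $R_B=O(R_\infty)$, then $2^{1-B}\log(1/\eta)\le CB+O(1)$. Thus $(1-o(1))\log_2\log(1/\eta)$ rounds are necessary for optimal regret, matching Theorem 3.1 up to a constant factor.

## 5 Related Works

**Test-time scaling.** Snell et al. [2] compare sequential and parallel scaling empirically. A. Huang et al. [3] study the optimality of best-of-$n$ for one base model and an imperfect reward model. We use the exact verifier, expert pool and benchmark of [1].

**Bandits that keep a maximum.** The closest earlier idea is due to Bhaskara et al. [5]. They show that taking the best of a few probes per step gives logarithmic or constant cumulative regret against the best mean. We owe to them the principle that a maximum converts variance into reward. Guan [6] determines minimax rates for probing unstructured arms. These bandit results do not exploit structure among arms, which is needed when $T\ll K$, and the linear optimization result of [5] assumes full feedback. Our lower bounds must also hold against a stronger learner, which keeps the maximum of all $T$ draws. Extreme bandits [7, 8] have that objective, but their benchmark is an expected maximum. We know of no earlier result giving the rates in Theorems 3.1 and 4.1.

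**Linear and batched bandits.** Elimination with optimal designs is standard [9, 10]. The two rates in Theorem 3.2 are the familiar ones from polytope approximation [14] and linear bandits [10], and we prove them in our model for comparison. Exponents involving $2^{-B}$ occur for cumulative regret in batched bandits [11, 12], where they come from growing batch sizes. Here they come from a falling noise level.

**Tools.** We use the exchange argument for optimal designs [13], DeVore's polynomial vectors [15], and Rogers' random covering argument [19]. Bounding mutual information through a logarithmic Sobolev inequality follows Aras et al. [16].

## 6 Discussions

For linear pools, the term $\mathrm{reg}(T)$ in [1] can be lowered from $\sqrt\eta$ to $\kappa\eta$, and no architecture can lower it further. In high dimension, the exponents $2$ and $1$ are the endpoints of a hierarchy indexed by rounds of feedback.

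The results have limitations. They count verifier calls, and we do not bound the size of a Transformer implementing Algorithm 1. The hard instances for self-correction use graded rewards. The upper bound of Theorem 3.1 also holds for $\sqrt K<T<K$, but we do not prove it tight there. The round hierarchy for $T>e^d$ is also left open.

## A Proofs

### A.1 Proof of Theorem 3.1

We first analyze Algorithm 1 for general parameters.

**Proposition A.1.** *Algorithm 1 uses $J+1$ rounds and at most $\sum_jn_j+\sum_jm_j$ calls. Its regret is at most*
$$C\Big(\Delta_Jm_J^{-2/(d-1)}+\sum_{j<J}e^{-s_j}\Delta_jm_j^{-2/(d-1)}\Big).$$

*Proof.* Fix a best expert $a^*$. Call $A_j$ *good* if $a^*\in A_j$ and $\mu^*-\mu(a)\le\Delta_j$ for all $a\in A_j$. The set $A_0$ is good.

Condition on a history in which $A_j$ is good. In phase $j$, the variables $Z_t=\mu^*-r_t\in[-1,1]$ are independent, with means $g_t\in[0,\Delta_j]$. For $|\xi|\le1/2$ and $z\in[-1,1]$,
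$$e^{\xi z}\,\mathbb 1\{z>0\}\le1+(e^\xi-1)z .$$
For $z>0$ this is convexity, and for $z\le0$ the right side is nonnegative. Therefore
$$\mathbb E\big[e^{\xi(Z_t-g_t)}\mathbb 1\{Z_t>0\}\big]\le e^{(e^\xi-1-\xi)g_t}\le e^{\xi^2\Delta_j}.\tag{1}$$

Let $h=2(d+1)/n_j$ and $u=\Delta_{j+1}/8$, and fix $a\in A_j$. By Claim A.4,
$$\hat\mu(a)-\mu(a)=-\sum_tw_t(a)(Z_t-g_t).$$
Apply (1) with $\xi=\pm uw_t(a)/(2h\Delta_j)$, which is allowed because $|w_t(a)|\le h$. Independence, $\sum_tw_t(a)^2\le h$ and Markov's inequality give
$$\mathbb P\big(\text{all }Z_t>0,\ |\hat\mu(a)-\mu(a)|\ge u\big)\le2e^{-u^2/(4h\Delta_j)}\le2e^{-3\ell-s_j}.$$

The error $\hat\mu-\mu$ is affine in the profile, so we may take a union bound over the net in Claim A.5. Except with probability $e^{-s_j}$, either some reward is at least $\mu^*$, or $|\hat\mu-\mu|\le\Delta_{j+1}/4$ on $A_j$. In the latter case $A_{j+1}$ is good.

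Let $\mathcal F$ be the event that all rewards in Step 1 are below $\mu^*$. Let $j^*\le J$ be the largest index such that $A_0,\dots,A_{j^*}$ are all good. We have shown that $\mathbb P(\mathcal F,\,j^*=j)\le e^{-s_j}$ for $j<J$.

Condition on Step 1. Outside $\mathcal F$ the regret is at most zero. On $\mathcal F$, the expected returned reward is at least $\max_{W_{j^*}}\mu$, so Claim A.6 bounds the regret by $C\Delta_{j^*}m_{j^*}^{-2/(d-1)}$. Taking expectations proves the proposition. ∎

**Upper bound.** Let $\Delta=C_1d\ell/T$ for a large absolute constant $C_1$. If $\Delta\ge1$, then $\eta\asymp1$, and we take $J=0$ and $m_0=T$.

Otherwise let $J$ be the least integer with $\Delta\exp(1.5^J-1)\ge1$, so that $J=O(\log\log(4/\eta))$. For $j=J-i$, set
$$\Delta_j=\min\{1,\Delta\exp(1.5^i-1)\},\qquad s_j=1.5^i+3i,\qquad m_j=\lfloor T/2^{i+2}\rfloor .$$
Since $J=O(\log\log T)$ and $T$ is large, $m_j\ge1$. Hence $m_j^{-2/(d-1)}\le4^{i+3}\kappa$. Also $\sum_jm_j\le T/2$.

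For $i\ge1$ we have $\Delta_j/\Delta_{j+1}^2\le\Delta^{-1}\exp(1-1.5^i/3)$. Thus $\sum_jn_j\le Cd\ell/\Delta\le T/2$ when $C_1$ is large. Proposition A.1 bounds the regret by
$$C\Delta\kappa\sum_{i\ge0}(4/e^3)^i=O(\kappa\eta).$$

**Lower bound.** We use two lemmas. The first shows that knowing the experts and submitting arbitrary responses does not help. A *bandit policy* chooses at most $T$ points $x$ and observes an independent draw from a law $\nu_x$ for each. Its regret is measured by its largest draw, or by the mean of its last point in the case of expert selection.

**Lemma A.2** (Reduction to Bandits). *Let $X\subset\mathbb R^d$ have at most $K$ points. Let $(\nu_x)_{x\in X}$ be a random family of laws on $[0,1]$, each supported on at most two points, with means affine in $x$. Any lower bound on the average regret of all $B$-round bandit policies is a lower bound on $R_B$. The same holds for expert selection.*

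*Proof.* Let $\mathcal U=X\times[M]$, and let expert $x$ be uniform on $\{x\}\times[M]$. Suppose that $\nu_x$ has mass $p<1$ at $y$ and mass $1-p$ at $y'$. Give reward $y$ to $\lfloor pM\rfloor$ responses of this expert and reward $y'$ to $M-\lfloor pM\rfloor-1$ others. Give the last response the value between $y$ and $y'$ that makes the mean exact. Shuffle these rewards uniformly, independently for each expert. The resulting reward function is admissible.

Given the family and fewer than $T$ revealed rewards, the reward of a new response of expert $x$ is within total variation $O(T/M)$ of $\nu_x$. Repeated responses reveal nothing new. A bandit policy can therefore simulate any strategy, in the same number of rounds, up to total variation $O(T^2/M)$. Let $M\to\infty$. ∎

The second lemma is proved in Section A.4.

**Lemma A.3** (Hidden Optimum). *There is an absolute constant $C_0\ge1$ with the following property. Let $B\ge1$, $c_B=e^{-C_0B}$, $d\ge2$, $T\ge1/c_B$ and $K\ge T^2$. Then there are a set $X\subset\mathbb R^d$ with $|X|\le K$, a number $\delta\in[c_B\kappa,1]$, and a random affine function $\psi:X\to[0,1]$ with $\min\psi=0$, such that the following holds.*

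*Put $\bar\psi=\max\{\psi,\delta\}-\delta/2$. Let $b\ge0$ and $\gamma>0$ satisfy*
$$S:=\frac{T\gamma^2}{b+\gamma}\le c_B\,d\ell .$$
*An observer adaptively chooses at most $T$ pairs $(x_t,b_t)$ with $x_t\in X$ and $b\le b_t\le1/2-\gamma$, and sees $Y_t\sim\mathrm{Ber}(b_t+\gamma\bar\psi(x_t))$. It then lists at most $T$ points. The list contains a point with $\psi<\delta$ with probability at most $1/(2B)$.*

Given an affine function $g:X\to[-1/2,1/2]$ with $\min g=-\varepsilon<0$, define the reward at $x$ as follows:

- If $g(x)\ge0$, it is $0$ with probability $g(x)$ and $1/2$ otherwise.
- If $g(x)<0$, it is the constant $(1-g(x))/2$.

The mean is always $(1-g(x))/2$, and no reward exceeds $\mu^*=(1+\varepsilon)/2$. Hence
$$\text{regret}\ \ge\ \frac\varepsilon2\,\mathbb P(\text{every chosen point has }g\ge0).\tag{2}$$

Apply Lemma A.3 with $B=1$, $b=b_t=0$ and $\gamma=c_1\eta$. Take $g=\gamma(\psi-\delta/2)$, so that $\varepsilon=\gamma\delta/2$. Until the policy first chooses a point with $\psi<\delta$, its observations have the law in the lemma. With probability at least $1/2$, it therefore never chooses such a point. By (2) and Lemma A.2,
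$$R_\infty\ge\gamma\delta/8\ge c_1^2\kappa\eta/8 .\qquad∎$$

### A.2 Proof of Theorem 3.2

**Best-of-$n$.** The upper bound is Proposition A.1 with $J=0$ and $m_0=T$. For the lower bound, take $g=(\psi-\delta/2)/2$. All points are chosen before any observation, so Lemma A.3 applies to an observer that makes none. Then (2) gives $R_1\ge\delta/16$.

**Expert selection, upper bound.** If $T-1<2(d+1)$, then $\eta\asymp1$ and there is nothing to prove. Otherwise apply Claim A.4 with $n=T-1$, and select a maximizer of $\hat\mu$. By Hoeffding's lemma, each error $\hat\mu(a)-\mu(a)$ is sub-Gaussian with variance proxy $O(d/T)$. By Claim A.5, the regret is at most $2\,\mathbb E\max_a|\hat\mu(a)-\mu(a)|=O(\sqrt{d\ell/T})$.

**Expert selection, lower bound.** Suppose first that $T\le e^d$, so that $\kappa\ge e^{-4}$. Apply Lemma A.3 with $B=1$, $b=b_t=1/4$ and $\gamma=\sqrt{c_1\eta}/4$. Let the reward at $x$ be $1-Y$, where $Y\sim\mathrm{Ber}(1/4+\gamma(\psi(x)-\delta/2))$. As before, all $T$ chosen points have $\psi\ge\delta$ with probability at least $1/2$. The gap of the selected point is $\gamma\psi$, so the regret is at least $\gamma\delta/2\asymp\sqrt\eta$.

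If $T>e^d$, then $\ell=d$ and $K\ge2^d$, and we use the standard hypercube argument [10, Chapter 24]. Let $\theta$ be uniform on $X=\{\pm1\}^d$. Take Bernoulli rewards with means $1/2+\gamma\langle x,\theta\rangle/d$, where $\gamma=\sqrt\eta/10$. For two values of $\theta$ that differ in one coordinate, the transcripts have KL divergence at most $17T\gamma^2/d^2\le0.17$. By Pinsker's inequality, each coordinate of the selected point is wrong with probability at least $1/4$. Each wrong coordinate costs $2\gamma/d$, so the regret is at least $\gamma/2$. ∎

### A.3 Proof of Theorem 4.1

**Upper bound.** Let $\rho=C_1Bd\ell/T$ for a large absolute constant $C_1$. The bound is trivial if $\rho\ge1$. Otherwise set
$$J=B-1,\qquad\Delta_j=\rho^{1-2^{-j}},\qquad s_j=\ell,\qquad m_j=1 .$$
Then $\Delta_j/\Delta_{j+1}^2=1/\rho$, so the number of calls is at most $CBd\ell/\rho\le T$. Since $\ell\ge\log T$, Proposition A.1 bounds the regret by $C(\rho^{1-2^{1-B}}+B/T)=O(B\eta^{1-2^{1-B}})$.

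**Lower bound.** Apply Lemma A.3 in dimension $d'=\lfloor d/B\rfloor$, with $K'=\lfloor K^{1/B}\rfloor\ge T^2$ points. Write $\ell'=\min\{d',\log K'\}$. Since $d\ge\log T\ge2B$, we have $d'-1\ge d/(4B)$. It follows that
$$\delta\ge c_Be^{-8B},\qquad d'\ell'\ge d\ell/(4B^2).$$

Let $\psi_1,\dots,\psi_B$ be independent copies of $\psi$. Set $\gamma_1=c_B\delta/(4B^2)$ and $\gamma_i=\gamma_1\eta^{1-2^{1-i}}$. The set $X^B$ has at most $K$ points and lies in dimension at most $d$. On it, use the rewards in (2) with
$$g(x)=\sum_{i=1}^B\gamma_i\psi_i(x^i)-\gamma_B\delta/2 .$$

Say that block $i$ is *found early* if a point chosen in some round $s\le i$ has $\psi_i(x^i)<\delta$. Define a reference process in which round $s$ uses, in place of $g$, the function
$$g_s(x)=\sum_{i<s}\gamma_i\psi_i(x^i)+\sum_{i\ge s}\gamma_i\max\{\psi_i(x^i),\delta\}-\gamma_B\delta/2 .$$
The two processes agree until some block is found early. That event therefore has the same probability in both.

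In the reference process, fix $i\ge2$ and reveal every $\psi_j$ with $j\ne i$. In each round $s<i$, the failure probability at $x_t$ has the form $b_t+\gamma_i\bar\psi_i(x_t^i)$, with $b_t$ known. Block $i-1$ is clipped in these rounds and $\gamma_i\ge\gamma_B$, so $b_t\ge b:=\gamma_{i-1}\delta$. Also $b_t+\gamma_i\le2B\gamma_1\le1/2$, and
$$\frac{T\gamma_i^2}{b+\gamma_i}\le\frac{T\gamma_i^2}{\gamma_{i-1}\delta}=\frac{T\gamma_1\eta}{\delta}\le c_Bd'\ell' .$$

The points chosen in rounds $1,\dots,i$ depend only on these observations and the policy's randomness. By Lemma A.3, block $i$ is found early with probability at most $1/(2B)$. The same holds for $i=1$, where no observations precede the choice.

With probability at least $1/2$, no block is found early. In that case every chosen point has $\psi_B\ge\delta$, and hence $g>0$. By (2) and Lemma A.2,
$$R_B\ge\gamma_B\delta/8\ge e^{-CB}\eta^{1-2^{1-B}}.\qquad∎$$

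### A.4 Proof of Lemma A.3

We may assume that the observer is deterministic and makes exactly $T$ observations, with transcript $\tau\in\{0,1\}^T$. In each construction, $\psi$ is determined by a random parameter $\theta$.

For any laws $P,P'$ and event $\mathcal E$, data processing gives
$$P(\mathcal E)\log\frac1{P'(\mathcal E)}\le\mathrm{KL}(P\|P')+\log2 .\tag{3}$$
Suppose that $\mathbb P(\psi(x)<\delta)\le p<1/T$ for every $x$. Applying (3) to the joint and product laws of $(\theta,\tau)$ gives
$$\mathbb P(\text{the list contains a point with }\psi<\delta)\le\frac{I(\theta;\tau)+\log2}{\log(1/(Tp))}.\tag{4}$$

Set $\omega=e^{-200B}$. The constant $C_0$ is chosen last, and the implicit constants below do not depend on it. Note that $K\ge e^{2C_0B}$.

**Case 1: $\log K<\omega d$ and $K<d^{3/2}$.** Let $X$ consist of $\min\{K,d\}\ge K^{2/3}$ standard basis vectors. Take $\theta$ uniform on $X$, $\psi(x)=1-\langle x,\theta\rangle$ and $\delta=1$. Then $\bar\psi$ is constant, so the observations carry no information. The list succeeds with probability at most $T/|X|\le K^{-1/6}\le1/(2B)$.

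**Case 2: $\log K<\omega d$ and $K\ge d^{3/2}$.** Here $\ell=\log K$.

*Construction.* Let $m$ be the largest integer in $[1,d/e]$ with $\frac32m\log(d/m)\le\log K$. It exists because $m=1$ qualifies. We have $m<\omega d$, and therefore
$$m\le\frac{\log K}{300B}.\tag{5}$$
Maximality gives $\log K<3m\log(d/m)$.

Choose a power of two $q$ with $q^2\le d/m<4q^2$, and put $Q=\lfloor K^{1/m}\rfloor$. Then $q\ge64$ and $q^3\le Q\le64q^6\le q^7$.

Take $Q$ distinct polynomials of degree at most $6$ over $\mathbb F_q$. Represent each by the indicator vector of its graph, divided by $\sqrt q$. This gives a set $\mathcal C\subset\mathbb R^{q^2}$ of unit vectors whose pairwise inner products lie in $[0,6/q]$. Let $X=\mathcal C^m$, let $\theta$ be uniform on $X$, and set
$$\psi(x)=1-\frac1m\sum_{i=1}^m\langle x^i,\theta^i\rangle,\qquad\delta=1/8 .$$

Each block with $x^i\ne\theta^i$ contributes at least $1/(2m)$ to $\psi(x)$. Thus $\psi(x)<\delta$ requires more than $3m/4$ matching blocks. By (5), this has probability at most
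$$2^mQ^{-3m/4}\le4^mK^{-3/4}\le K^{-2/3}.$$
The denominator in (4) is therefore at least $\frac16\log K$.

*Information in one block.* Fix $i$ and condition on the other blocks $\theta^{-i}$. Let $P_\theta$ be the law of $\tau$, and let $P_0$ be its law when $\theta^i$ is replaced by zero. Under both laws, every Bernoulli parameter lies in $[b+\gamma/16,1/2]$. Bounding KL by $\chi^2$, observation $t$ contributes at most
$$\frac{32\gamma^2\langle x_t^i,\theta^i\rangle^2}{m^2(b+\gamma)}$$
to the divergence.

This term is large when $x_t^i=\theta^i$, so we stop the experiment if that happens too often. Let $\mathcal E$ be the event that more than $T/q^2$ queries have $x^i_t=\theta^i$. Stop just before observing the outcome of the query that triggers $\mathcal E$. Up to that time,
$$\sum_t\langle x_t^i,\theta^i\rangle^2\le T/q^2+36T/q^2 .$$
The stopped log-likelihood ratio $\Lambda$ of $P_\theta$ against $P_0$ therefore satisfies
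$$\mathbb E\Lambda\le\beta:=\frac{1184\,S}{m^2q^2}.$$

Under $P_0$, the transcript is independent of $\theta^i$, and the expected number of matches is $T/Q$. So $\mathcal E$ has probability at most $q^2/Q\le1/q$, averaged over $\theta^i$. The event $\mathcal E$ is determined by $\theta^i$ and the stopped transcript. Applying (3) to this pair gives, under the true law,
$$\mathbb P(\mathcal E)\log q\le\beta+\log2 .$$

Let $\bar P$ be the average of $P_\theta$ over $\theta^i$, so that $P_\theta\le Q\bar P$. Mutual information is at most the average divergence to any fixed law, and we use $(P_0+\bar P)/2$. Bound this law below by $P_0/2$ outside $\mathcal E$, and by $\bar P/2$ on $\mathcal E$. This gives
$$I(\theta^i;\tau\mid\theta^{-i})\le\log2+\mathbb E[\Lambda\mathbb 1_{\mathcal E^c}]+\mathbb P(\mathcal E)\log Q\le8\beta+7 .$$
The last step uses $\Lambda\mathbb 1_{\mathcal E^c}\le\Lambda+e^{-\Lambda}$, $\mathbb Ee^{-\Lambda}=1$ and $\log Q\le7\log q$.

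*Conclusion.* The blocks are independent and $mq^2\ge d/4$, so
$$I(\theta;\tau)\le\sum_iI(\theta^i;\tau\mid\theta^{-i})\le CS/d+7m .$$
By (5) and $S\le c_Bd\log K$, the right side of (4) is at most
$$Cc_B+\frac{42}{300B}+\frac{6\log2}{\log K}.$$
This is at most $1/(2B)$ when $C_0$ is large.

**Case 3: $\log K\ge\omega d$.** Let $\sigma(\varphi)$ be the uniform measure of a cap of angular radius $\varphi$ in the unit sphere of $\mathbb R^d$. It is proportional to $\int_0^\varphi\sin^{d-2}t\,dt$. Concavity of sine on $[0,\pi]$ and the bounds $2t/\pi\le\sin t\le t$ on $[0,\pi/2]$ give
$$\sigma(\alpha\varphi)\ge\alpha^{d-1}\sigma(\varphi)\quad(0\le\alpha\le1),\qquad\sigma(\varphi)\le\varphi^{d-1}.\tag{6}$$

*Construction.* Put $\zeta=\omega/32$, $L=4B+\omega d/8$ and $p=e^{-L}/T$. Choose $\varphi\le\pi/2$ with $\sigma(\varphi)=p$.

A maximal $\zeta\varphi$-separated subset $\mathcal Z$ of the sphere has at most $(2/\zeta)^d/p$ points, by (6). Hence $\log|\mathcal Z|\le e^{O(B)}\log K$. Every cap of radius $(1-2\zeta)\varphi$ has measure at least
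$$p'=e^{-4\zeta d}p\ge e^{-4B}K^{-3/4}.$$
With positive probability, $\lceil(1+\log|\mathcal Z|)/p'\rceil$ uniform points meet all such caps centered in $\mathcal Z$. Fix such a set $X$. It has covering radius at most $(1-\zeta)\varphi$, and $|X|\le e^{O(B)}K^{3/4}\log K\le K$ when $C_0$ is large.

Let $\theta$ be uniform on the sphere, and let $y$ be its nearest point in $X$. Set
$$\psi(x)=\frac{\langle y-x,\theta\rangle}2,\qquad\delta=\frac{\cos((1-\zeta)\varphi)-\cos\varphi}2\ge\frac{\zeta\varphi^2}{\pi^2}.$$
By (6), $\varphi^2\ge p^{2/(d-1)}\ge e^{-8B-1}\kappa$, so $\delta\ge c_B\kappa$. If $\psi(x)<\delta$, then $\langle x,\theta\rangle>\cos\varphi$. This has probability $p$, so (4) applies with denominator $L$.

*Information.* Gradients are taken in $\theta$ along the sphere and exist almost everywhere. We have
$$|\nabla\psi(x)|^2\le\frac{|x-y|^2}4\le\frac{|x-\theta|^2+|y-\theta|^2}2=2\psi(x)+|y-\theta|^2\le2\psi(x)+\frac{\pi^2\delta}\zeta .$$
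Where $\psi>\delta$, both $\psi$ and $\delta$ are at most $2\bar\psi$. Where $\psi\le\delta$, the gradient of $\bar\psi$ vanishes almost everywhere. Thus $|\nabla\bar\psi|^2\le24\bar\psi/\zeta$.

The parameter $p_t=b_t+\gamma\bar\psi(x_t)$ satisfies $(b+\gamma)\bar\psi(x_t)\le p_t\le1/2$. Hence
$$\frac{|\nabla p_t|^2}{p_t(1-p_t)}\le\frac{48\gamma^2}{\zeta(b+\gamma)}.$$
The increments of $\nabla\log P_\theta(\tau)$ are martingale differences, so their second moments add:
$$\sum_\tau\frac{|\nabla P_\theta(\tau)|^2}{P_\theta(\tau)}\le\frac{48S}\zeta .$$
Apply Claim A.7 to each positive Lipschitz function $\theta\mapsto P_\theta(\tau)$, and sum over $\tau$. The left sides sum to $I(\theta;\tau)$, so $I(\theta;\tau)\le48S/(\zeta d)$.

*Conclusion.* Since $S\le c_Bd^2$, the right side of (4) is at most $384c_B/(\zeta\omega)+1/(4B)$. This is at most $1/(2B)$ when $C_0$ is large. ∎

### A.5 Technical Claims

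Below, $A$ is a nonempty set of experts, and "affine" means affine in the profile. Write $z_a=(1,x_a)$. We work in the span of $\{z_a:a\in A\}$, whose dimension is $D\le d+1$.

**Claim A.4** (Exact Design; cf. [13]). *Let $n\ge2(d+1)$ and $h=2(d+1)/n$. There are $a_1,\dots,a_n\in A$ and affine functions $w_1,\dots,w_n$ such that, for every $a\in A$ and every affine $g$,*
$$\sum_tw_t(a)g(a_t)=g(a),\qquad\sum_tw_t(a)^2\le h,\qquad|w_t(a)|\le h .$$

*Proof.* Choose the $a_t$, allowing repetition, to maximize the determinant of $V=\sum_tz_{a_t}z_{a_t}^\top$. Set $w_t(a)=z_a^\top V^{-1}z_{a_t}$ and $v(a)=z_a^\top V^{-1}z_a$. Then $\sum_tw_t(a)z_{a_t}=z_a$, $\sum_tw_t(a)^2=v(a)$ and $\sum_tv(a_t)=D$.

Replacing $a_t$ by $a$ multiplies the determinant by $(1+v(a))(1-v(a_t))+w_t(a)^2$, which must be at most $1$. Summing over $t$ gives $v(a)\le D/(n-D+1)\le h$. The bound on $|w_t(a)|$ follows from Cauchy–Schwarz. ∎

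**Claim A.5** (Net). *There is $N\subseteq A$ with $2|N|\le e^{3\ell}$ such that $\max_A|g|\le2\max_N|g|$ for every affine $g$.*

*Proof.* Take a maximal $1/2$-separated subset of $\{z_a\}$ in the norm with unit ball $\mathrm{conv}\{\pm z_a\}$. By volume, $|N|\le\min\{K,5^{d+1}\}\le e^{3\ell}/2$. By maximality, $\max_A|g|\le\max_N|g|+\frac12\max_A|g|$. ∎

**Claim A.6** (Shortlist). *For every integer $m\ge1$ there is a nonempty $W\subseteq A$ with $|W|\le m$ such that, for every affine $g$,*
$$\max_Ag-\max_Wg\le Cm^{-2/(d-1)}\big(\max_Ag-\min_Ag\big).$$

*Proof.* We use the theorem of [14]: if $G\subset\mathbb R^k$ is a convex body with center of mass at the origin and $0<\varepsilon<1/2$, then some polytope $P$ with at most $e^{O(k)}\varepsilon^{-(k-1)/2}$ vertices satisfies $(1-\varepsilon)G\subseteq P\subseteq G$.

The claim is trivial if all profiles coincide. Otherwise apply the theorem to their convex hull, centered within its affine span. Then $\max_Pg\ge\max_Ag-\varepsilon(\max_Ag-\min_Ag)$.

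By Carathéodory's theorem, each vertex of $P$ is a convex combination of at most $d+1$ profiles. Collecting these gives a set $W$ with $\max_Wg\ge\max_Pg$ and $|W|\le(C'/\varepsilon)^{(d-1)/2}$, for an absolute constant $C'$. Take $\varepsilon=C'm^{-2/(d-1)}$. If this value is at least $1/2$, any singleton works with $C=2C'$. ∎

**Claim A.7** (Logarithmic Sobolev Inequality [17]; [18] for the circle). *Let $d\ge2$, and let $\mathbb E$ denote the uniform average over the unit sphere of $\mathbb R^d$. Every positive Lipschitz function $F$ on the sphere satisfies*
$$\mathbb E[F\log F]-\mathbb E[F]\log\mathbb E[F]\le\frac1{2(d-1)}\,\mathbb E\frac{|\nabla F|^2}{F}.$$
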